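# A Baseline per Prefix Is Not Free: Tight Iteration Bounds for State-Wise RL on Off-Policy Prefixes

Claude

*Autonomous unpublished manuscript*

**Abstract.** PrefixRL (Setlur et al., 2026) restarts reinforcement learning from prefixes of correct traces. Its analysis updates each state separately, using a critic fitted only on those traces. It states an optimization error of $O(\sqrt{K/T})$ after $T$ iterations, where $K$ is the KL divergence of the traces from the base model. We determine the optimal rate for deterministic state-wise updates, in the worst case over action sets, response lengths and off-trace critic values. With $k$ prefixes per trace and $K\ge1$, the rate for updates that ignore per-state baselines is
$$\Theta\big(\min\{1,\;K\min\{k,\sqrt T\}/T\}\big),$$
however accurate the critic is on the traces. A multiplicative update that shares one baseline across the prefixes of a problem attains $O(K/T)$, and no state-wise update does better. In particular, the stated guarantee is false: we give a counterexample for the original algorithm with arbitrarily many rollouts. Its sharp horizon-free replacement is $K/\sqrt T$.

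## 1 Introduction

On a hard problem, on-policy RL almost never sees a reward. Setlur et al. (2026) address this by finding one correct trace and restarting the policy from its prefixes. Their Theorem 3.3 concerns a natural policy gradient (NPG) version of the method, PrefixRL-NPG. With $N$ rollouts per iteration and a critic class $\mathcal F$, it bounds the suboptimality gap, with probability $1-\delta$, by
$$O\Big(\sqrt{K/T}+\sqrt{\log(T|\mathcal F|/\delta)/N}\Big).\tag{1}$$
They take $K=O(\log R)$ for traces found in $R$ attempts of rejection sampling. On that reading, $O(\log R)$ iterations suffice at any response length.

We ask how far the first term can be improved by changing the update. The answer depends on baselines. The group baseline in PrefixRL is computed separately for each prefixed problem. Likewise, NPG is unchanged when a separate constant is subtracted from the critic at each state. We show that discarding these constants has a cost, and we determine it.

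***Each separately baselined prefix adds to the cost.*** Consider deterministic updates applied identically at every state, with a critic that is accurate on the traces and unconstrained elsewhere. Suppose each trace has at most $k$ prefixes and KL at most $K$. The best baseline-invariant update has worst-case gap of order $K\min\{k,K\}/T$, capped at a constant. If only the average KL is bounded, as in (1), the order is $K\min\{k,\sqrt T\}/T$. Without baseline invariance it is $K/T$ (Theorem 1). The lower bounds hold at every iterate, for a fixed binary verifier.

***The guarantee (1) does not hold.*** For every step size there is a problem with $K=O(\sqrt T)$ on which PrefixRL-NPG stays at accuracy at most $1/3$ for $T$ iterations, with probability tending to one as $N\to\infty$ (Theorem 4). We prove the replacement $O(K/\sqrt T)$ for the optimization term, using step size $1/\sqrt T$ (Theorem 2).

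***Rejection-sampled traces are hard too.*** If exponentially small critic errors on the trace are allowed, every baseline-invariant state-wise update can need $\Omega(\log^2R)$ iterations (Theorem 3). On exponentially long traces, NPG with step size $\sqrt{2K/T}$ can return a poor mixture policy after $R^{\Omega(1)}$ iterations (Proposition 5).

## 2 Preliminaries

***Setup.*** A problem $x$ is a finite tree. Each non-terminal state has one child for each action in a finite set $\mathcal A$, and each leaf has reward 0 or 1. For a policy $\pi$, let $V^\pi$ and $Q^\pi$ denote success probabilities. Let $J(\pi)$ be the success probability from the root, averaged over a finite set of problems.

Each problem comes with a correct trace $y^x=(y_1,\dots,y_n)$ with $n\le k$. Its prefixes are the states $s_1,\dots,s_n$, and it ends at the leaf $s_{n+1}$. The optimal value of $J$ is therefore 1. Let $\mu$ be the policy that follows the traces and $\pi^0$ the base policy. Put
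$$K_x=-\log\pi^0(y^x\mid x),\qquad\text{so that}\qquad \mathrm{KL}(\mu\|\pi^0)=\mathbb E_xK_x .$$

In PrefixRL-NPG, actions are tokens and $k$ is the response length $H$. To model fewer cut points, let an action be the block of tokens between two equally spaced cuts. Responses that leave the trace may be longer than the trace.

***Critics.*** Iteration $t$ supplies a critic $\hat Q^t$ with values in $[0,1]$. The critics are **$\varepsilon$-accurate** if, for every problem and every $t$,
$$\sum_{h=1}^n\max_a\big|\hat Q^t(s_h,a)-Q^{\pi^t}(s_h,a)\big|\le\varepsilon .$$
Nothing is assumed off the traces, where PrefixRL-NPG has no regression data. Our upper bounds need only the weaker quantity
$$\mathrm{err}_t(x)=\sum_{h=1}^n\Big(|\hat Q^t-Q^{\pi^t}|(s_h,y_h)+\mathbb E_{a\sim\pi^t(\cdot\mid s_h)}|\hat Q^t-Q^{\pi^t}|(s_h,a)\Big).$$
Its average over $x$ and $t\le T$ is written $\overline{\mathrm{err}}$. For $\varepsilon$-accurate critics, $\overline{\mathrm{err}}\le2\varepsilon$.

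***Update rules.*** A **state-wise rule** specifies, for each finite $\mathcal A$, deterministic maps $\Phi_1,\dots,\Phi_T$. At every state it sets
$$\pi^t(\cdot\mid s)=\Phi_t\big(\pi^0(\cdot\mid s);\,\hat Q^1(s,\cdot),\dots,\hat Q^{t-1}(s,\cdot)\big).$$
The maps may be tuned to $K$, $k$ and $T$, but they see nothing else about the state or the tree. Call a constant vector a **tie**. We require that $\pi^1=\pi^0$, and that a uniform distribution stays uniform as long as it receives only ties. The uniform mixture of $\pi^1,\dots,\pi^T$ is $\bar\pi_T$.

A rule is **baseline-invariant** if adding a constant to any one of its input vectors never changes its output. This includes NPG with any step-size schedule and mirror ascent with any symmetric regularizer. It also includes every deterministic rule that treats actions symmetrically and is fed advantages, with or without momentum, clipping or normalization.

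Throughout, $c$ and $C$ are positive absolute constants. We do not optimize them.

## 3 Tight Rates for Learning from Prefixes

**Theorem 1 (Optimal suboptimality gap).** Let $K\ge1$, and let $k,T$ be positive integers. Choose a class of rules and a class of instances with traces of at most $k$ actions, and let $\Delta$ be the corresponding entry below.

| | $\mathrm{KL}(\mu\Vert\pi^0)\le K$ | $K_x\le K$ for every $x$ |
|---|---|---|
| Baseline-invariant state-wise rules | $K\min\{k,\sqrt T\}/T$ | $K\min\{k,K\}/T$ |
| All state-wise rules | $K/T$ | $K/T$ |

1. Some rule in the class satisfies $1-J(\bar\pi_T)\le C(\Delta+\varepsilon)$ on every instance, for all $\varepsilon$-accurate critics.
2. For every rule in the class and every $\varepsilon>0$, there are an instance and $\varepsilon$-accurate critics with $1-J(\pi^t)\ge c\min\{1,\Delta\}$ for every $t\le T$.

In part 2, the choice of instance includes the action set and the lengths of off-trace responses. Three explicit updates give part 1.

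**Theorem 2 (Matching updates).** For any critics with values in $[0,1]$:

**(a)** NPG, $\pi^{t+1}\propto\pi^te^{\eta\hat Q^t}$ with $0<\eta\le1$, satisfies
$$1-J(\bar\pi_T)\le e^{\eta^2T}\Big(\frac{\mathrm{KL}(\mu\|\pi^0)}{\eta T}+\overline{\mathrm{err}}\Big).$$

**(b)** Let $a^*(s)$ be the first most likely action under $\pi^0(\cdot\mid s)$. Let $\nu\ge1$ satisfy $\nu\ge\min\{k,2K_x\}$ for every $x$. The baseline-invariant update
$$\pi^{t+1}(a\mid s)\propto\pi^t(a\mid s)\Big(1+\frac{\hat Q^t(s,a)-\hat Q^t(s,a^*(s))}{8\nu}\Big)$$
satisfies $1-J(\bar\pi_T)\le16\nu\,\mathrm{KL}(\mu\|\pi^0)/T+3\,\overline{\mathrm{err}}$.

**(c)** Let $b_t(x)\in[0,1]$ be any baseline shared by all states of problem $x$. The update
$$\pi^{t+1}(a\mid s)\propto\pi^t(a\mid s)\big(2+\hat Q^t(s,a)-b_t(x)\big)$$
satisfies $1-J(\bar\pi_T)\le3\,\mathrm{KL}(\mu\|\pi^0)/T+3\,\overline{\mathrm{err}}$. For a constant baseline, this is a state-wise rule.

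> **Takeaway.** In this model, discarding a separate baseline at each of $k$ prefixes multiplies the worst-case iteration count by $\min\{k,K\}$, where $K$ bounds the KL of every trace. Update (c) avoids this factor.

### 3.1 Consequences for the PrefixRL Guarantee

The quadratic dependence on $K$ already appears for one problem with two tokens and a rejection-sampled trace.

**Theorem 3 (Rejection-sampled traces).** Fix a baseline-invariant state-wise rule, $T\ge1$, and $\alpha,\varepsilon\in(0,1/2]$. There are a single problem with $|\mathcal A|=2$ and $\varepsilon$-accurate critics such that:

1. $K_x\le C(\sqrt T/\alpha+\log(1/\varepsilon))$;
2. rejection sampling from $\pi^0$ returns the trace with probability at least $1-\varepsilon$;
3. $J(\pi^t)\le\alpha$ for every $t\le T$.

The expected number of attempts $R=1/J(\pi^0)$ satisfies $\log R=K_x+O(\varepsilon)$. Taking $\alpha=1/2$ and $\varepsilon=e^{-\sqrt T}$ gives $\Omega(\log^2R)$ failed iterations.

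The next result concerns PrefixRL-NPG itself, with no critic oracle. Each iteration draws $N$ trace states uniformly. At each one it takes the trace token or an on-policy token with equal probability, and completes the response with $\pi^t$. It then fits $\hat Q^t\in\mathcal F$ by least squares and applies NPG.

**Theorem 4 (Counterexample to (1)).** For every $T$ there is $K\le C\sqrt T$ with the following property. For every $\eta>0$ there is a single problem with two tokens, $K_x=K$, and fixed response length $H=\mathrm{poly}(T,\eta,1/\eta)$. For every $N$ there are finite classes $\Pi\ni\mu$ and $\mathcal F\supseteq\{Q^\pi:\pi\in\Pi\}$, with $|\mathcal F|\le3T+1$, such that with probability tending to one as $N\to\infty$, PrefixRL-NPG has
$$\pi^t\in\Pi\quad\text{and}\quad J(\pi^t)\le1/3\qquad\text{for all }t\le T.$$
This holds however ties in the regression are broken.

The assumptions behind (1) all hold here, and (1) would give a gap of $O(T^{-1/4})$. The faulty step is the performance difference identity, which is a sum over positions but is used there as an average. Restoring the factor turns the first term of (1) into $\sqrt{HK/T}$. The consistency result of Setlur et al., their Theorem 3.2, is unaffected.

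Theorem 2(a) removes $H$ from this term. Suppose $\mathcal F$ is a finite class of $[0,1]$-valued functions containing each $Q^{\pi^t}$, and take $\eta=1/\sqrt T$. Then, with probability $1-\delta$,
$$1-J(\bar\pi_T)\le e\bigg(\frac{\mathrm{KL}(\mu\|\pi^0)}{\sqrt T}+32H\sqrt{\frac{\log(2T|\mathcal F|/\delta)}{N}}\bigg).\tag{2}$$
We do not claim that the second term is optimal. The exponential factor in Theorem 2(a) is necessary if the trace length is unrestricted.

**Proposition 5 (Larger steps collapse).** Let $K\ge C$, $T\ge2$, $e^{-K/8}\le\eta\le1$ and $\varepsilon\in(0,1/2]$. There are a single two-token problem and $\varepsilon$-accurate critics on which NPG satisfies
$$1-J(\bar\pi_T)\ge c\min\Big\{1,\frac{Ke^{c\eta^2T}}{\eta T}\Big\}.$$
The trace has $K_x=K$ and length $O(Ke^{\eta T})$, and rejection sampling returns it with probability at least $1-\varepsilon$.

The proof of (1) uses $\eta=\sqrt{2K/T}$. With this choice and $K$ the sequence-level KL, the gap can be constant for any $2K\le T\le e^{c'K}$, where $c'>0$ is absolute. In this example the policy becomes nearly optimal and then collapses.

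## 4 How Baselines Hide a Correct Trace

The obstacle to a lower bound is that the trace has value 1. If the policy completes correctly from $s_{h+1}$, then no action at $s_h$ looks better than the trace action. Every nonzero advantage there is honest evidence, so knowledge of the trace spreads backward from its end. Misleading evidence can be given only in rounds where the policy already fails from later prefixes. The construction must use failures to create more failures.

We first let the values of off-trace actions vary freely between rounds. A **step** consists of a base distribution $p$, a trace action $y$, and vectors $f_1,\dots,f_T\in[0,1]^{\mathcal A}$. Its **incoming** and **outgoing** profiles are
$$V_t=f_t(y),\qquad V'_t=\big\langle\Phi_t(p;f_1,\dots,f_{t-1}),\,f_t\big\rangle .$$
A **chain** lists steps from the end of a trace toward its start, with each outgoing profile equal to the next incoming one. It is **complete** if its first incoming profile is identically 1.

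**Lemma 6 (Centering).** Let $\mathcal A=\{\pm1\}^\lambda$, let $M\ge5$ be an integer, and put $I=[2/M,3/M]$. Let $\Phi_1,\dots,\Phi_T$ be any baseline-invariant maps. For every incoming profile and every set $B$ of $m$ rounds, there is a chain with at most
$$10^6M\max\{1,\sqrt{m/\lambda}\}$$
steps whose outgoing profile lies in $I$ on $B$. All its base distributions are uniform, and all its vectors outside $B$ are ties.

Thus $k$ steps, at a KL cost of order $k\lambda$, spoil order $k^2\lambda$ rounds.

***The construction is recursive.*** We first center a small random subset of $B$. Values in these rounds are away from 0 and 1, so the rounds can carry symmetric noise. The rule cannot see value levels, so the noise hides a few honest signals sent in the other rounds. Those signals center a constant fraction of $B$, and we recurse on what remains. The two recursive calls together cost less than the whole by a constant factor, so no logarithm is lost.

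***A fixed verifier suffices.*** The critic changes the policy at off-trace states, so a response that leaves the trace carries a signature of the current iteration. A fixed verifier can read this signature and so reproduce the chain to any precision. Appendix A.3 proves this, including for rules that repeat a policy.

> **Takeaway.** The lower bounds come from updates at states where the critic was never trained, although the reward function never changes.

## 5 Related Work and Discussion

***Resetting to off-policy states.*** The closest work is Setlur et al. (2026). Their analysis follows Chang et al. (2024), whose optimization term scales as $H^{3/2}/\sqrt T$. Li (2026) proves sample-complexity lower bounds for learning with resets under policy realizability. Our bounds count iterations and persist with unlimited samples. Bai et al. (2026) obtain horizon-independent round counts from on-policy data under fitting conditions.

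***Online learning at each state.*** Running one learner per state goes back to Even-Dar et al. (2009). Jonckheere et al. (2025) prove the same regret bound whether the learners receive advantages or $Q$-values. Theorem 1 separates these two inputs for a fixed reward and a perfect comparator. Levy et al. (2026) include a lower bound for local algorithms in adversarial MDPs with bandit feedback. Li, Zhang and Jiang (2026) exhibit failures caused by shared actor parameters, and Huang et al. (2026) show coverage collapse for REINFORCE. Chung et al. (2021) study how baselines change the dynamics of sampled gradients, whereas our separation needs no sampling noise.

***Borrowed ideas.*** Update (b) applies Prod (Cesa-Bianchi et al., 2007) relative to a default action, as in Even-Dar et al. (2008) and Sani et al. (2014). Update (c) is a shifted reward-weighted update (Dayan and Hinton, 1997), analyzed by the usual telescoping of log-weights. Lemma 7 is the halving adversary of Littlestone (1988), and hiding a bias in noise is a standard device. Our main contributions are the recursive construction, its realization by a fixed verifier, and the resulting tight rates.

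***Scope.*** Some freedom in the off-trace critic is necessary. If the critic is exact everywhere, one greedy step solves every problem with positive pass rate. Our lower bounds do not cover critics also trained on the completions, randomized rules, or methods that read the trace directly, such as supervised fine-tuning. They do not contradict the experiments of Setlur et al.

## 6 Conclusion

For deterministic state-wise updates with a critic accurate only on the traces, the optimal iteration count depends on how many baselines are discarded along a trace. With a baseline at every token, $K/\sqrt T$ is the best horizon-free rate, and NPG attains it. With one baseline per problem, a multiplicative update attains $K/T$. Whether sharing baselines helps neural policies in practice is open.

## References

- Bai, Ye, Zhang, Kumar, Zhang (2026). Regularized score centering. arXiv:2611.21791.
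- Cesa-Bianchi, Mansour, Stoltz (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*.
- Chang et al. (2024). Dataset reset policy optimization for RLHF. arXiv:2404.08495.
- Chung, Thomas, Machado, Le Roux (2021). Beyond variance reduction. arXiv:2008.13773.
- Dayan, Hinton (1997). Using expectation-maximization for reinforcement learning. *Neural Computation*.
- Even-Dar, Kakade, Mansour (2009). Online Markov decision processes. *Mathematics of Operations Research*.
- Even-Dar, Kearns, Mansour, Wortman (2008). Regret to the best vs. regret to the average. *Machine Learning*.
- Huang et al. (2026). A theory of policy optimization in post-training. arXiv:2611.14467.
- Jonckheere, Mignacco, Stoltz (2025). Policy optimization via Adv2. arXiv:2310.16473.
- Levy, Rosenberg, Cohen, Mansour (2026). Improved regret in adversarial MDPs via model-free self-normalized policy optimization. arXiv:2611.36067.
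- G. Li (2026). The sample complexity of policy learning with μ-resets. arXiv:2608.07772.
- X. Li, Zhang, Jiang (2026). Beyond state-wise mirror descent. arXiv:2602.23811.
- Littlestone (1988). Learning quickly when irrelevant attributes abound. *Machine Learning*.
- Sani, Neu, Lazaric (2014). Exploiting easy data in online optimization. *NeurIPS*.
- Setlur, Wang, Cohen, Rashidinejad, Xie (2026). Reuse your FLOPs. arXiv:2601.18795.
- Song et al. (2022). Hybrid RL: Using both offline and online data can make RL efficient. arXiv:2210.06718.

## A Omitted Proofs

### A.1 Proof of Theorem 2

We prove each bound for one problem; averaging over problems then gives the theorem. In round $t$, write
$$V_h=V^{\pi^t}(s_h),\quad \hat Q_h=\hat Q^t(s_h,y_h),\quad \hat V_h=\mathbb E_{a\sim\pi^t}\hat Q^t(s_h,a),\quad \hat A_h=\hat Q_h-\hat V_h .$$
Since $Q^{\pi^t}(s_h,y_h)=V_{h+1}$ and $V_{n+1}=1$,
$$\sum_h\big(|\hat Q_h-V_{h+1}|+|\hat V_h-V_h|\big)\le\mathrm{err}_t .\tag{3}$$
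Let $K_t=-\log\pi^t(y^x\mid x)$, and let $\gamma_{t,h}$ be the increase of $\log\pi(y_h\mid s_h)$ in update $t$. Then $\sum_t\gamma_{t,h}\le-\log\pi^0(y_h\mid s_h)$.

**(a)** For $a\sim\pi^t(\cdot\mid s_h)$, put $X=\hat Q^t(s_h,a)-\hat Q_h$. It has mean $-\hat A_h$, and $|X|\le\mathbf 1\{a\ne y_h\}$. Using $e^u\le1+u+u^2$ for $|u|\le1$,
$$-\gamma_{t,h}=\log\mathbb Ee^{\eta X}\le-\eta\hat A_h+\eta^2\big(1-\pi^t(y_h\mid s_h)\big).$$
Sum over $h$, using (3) and $1-p\le-\log p$:
$$K_{t+1}\le(1+\eta^2)K_t-\eta\big(1-V^{\pi^t}(s_1)\big)+\eta\,\mathrm{err}_t .$$
Divide by $(1+\eta^2)^t$ and sum over $t$. Since $K_{T+1}\ge0$ and the weights lie in $[e^{-\eta^2T},1]$, the claim follows.

**(b)** Put $\eta=1/(8\nu)$ and $b=\hat Q^t(s_h,a^*(s_h))$. Then
$$\gamma_{t,h}=\log(1+\eta(\hat Q_h-b))-\log(1+\eta(\hat V_h-b)).$$
If $y_h=a^*(s_h)$, this equals $-\log(1-\eta\hat A_h)\ge\eta\hat A_h$.

Call the other positions *rare*. Each has $\pi^0(y_h\mid s_h)\le1/2$, so there are at most $\min\{k,2K_x\}\le\nu$ of them. At a rare position, the mean value theorem gives $\gamma_{t,h}=\eta\hat A_h/(1+\eta z)$ for some $|z|\le1$. Hence $\gamma_{t,h}\ge\eta\hat A_h-2\eta^2|\hat A_h|$.

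Let $L=\max_h\sum_t(1-V^{\pi^t}(s_h))$, attained at $h_0$, and let $E=\sum_t\mathrm{err}_t$. By (3) and $|V_{h+1}-V_h|\le(1-V_h)+(1-V_{h+1})$,
$$\sum_t\sum_{h\ge h_0}\hat A_h\ge L-E,\qquad\sum_t\sum_{h\text{ rare}}|\hat A_h|\le2\nu L+E .$$
Summing the bounds on $\gamma_{t,h}$ over $t$ and $h\ge h_0$ gives $L-E\le K_x/\eta+2\eta(2\nu L+E)$. Thus $L\le16\nu K_x+3E$.

**(c)** The function $\psi(u)=\log(2+u-b_t(x))$ has derivative in $[1/3,1]$ on $[0,1]$. Since $\gamma_{t,h}=\psi(\hat Q_h)-\psi(\hat V_h)$, (3) gives
$$\sum_h\gamma_{t,h}\ge\psi(1)-\psi(V_1)-\mathrm{err}_t\ge\tfrac13(1-V_1)-\mathrm{err}_t .$$
Summing over $t$ proves the claim. ∎

**Derivation of (2).** We use Lemma 15 of Song et al. (2022), as quoted by Setlur et al. Consider least squares over a finite $[0,1]$-valued class $\mathcal F$ containing the regression function, with $N$ i.i.d. samples and labels in $[0,1]$. Its mean squared error is at most $256\log(2|\mathcal F|/\delta)/N$ with probability $1-\delta$.

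Now $\mathbb E_x\mathrm{err}_t(x)$ is $2H$ times the mean absolute error under the algorithm's sampling law. Cauchy–Schwarz, a union bound over $t$, and part (a) give (2).

### A.2 Proof of Lemma 6

**Lemma 7 (Halving).** Let $\mathcal A=\{\pm1\}^\lambda$, and let the maps $\Phi_t$ be arbitrary. Fix an incoming profile $V$, rounds $t_1<\dots<t_m$ with $m\le\lambda$, and targets $u_i\in[0,1]$. Some step with uniform base distribution, and ties in all other rounds, has
$$V'_{t_i}=V_{t_i}+w_i(u_i-V_{t_i})\qquad\text{with } w_i\in[1/2,1].$$

*Proof.* Choose the coordinates of $y$ in order. The rule's distribution in round $t_i$ is determined by the earlier vectors. Choose $y(i)$ so that $\{a:a(i)\ne y(i)\}$ has probability at least $1/2$. Let $f_{t_i}$ equal $u_i$ on this set and $V_{t_i}$ elsewhere. Unused coordinates of $y$ are arbitrary. ∎

We prove Lemma 6 by induction on $m$, for all incoming profiles at once.

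***Base case: $m\le280^2\lambda$.*** Split $B$ into at most $280^2$ groups of size at most $\lambda$. Apply Lemma 7 to each group $2M$ times. If the current value is outside $I$, take as target that value moved by $1/M$ toward $I$. Otherwise take the current value.

Each nonzero move has length between $1/(2M)$ and $1/M$. So the value reaches $I$ and cannot jump over it. This uses at most $2\cdot280^2M\le10^6M$ steps.

***A random middle chain.*** Now let $m>280^2\lambda$. Put $\theta=2^{-12}$ and $n=\lceil5020M\sqrt{m/\lambda}\rceil$. Take $n$ steps with uniform base distributions and independent uniform trace actions $y_1,\dots,y_n$.

We define their vectors round by round, with ties outside $B$. In round $t\in B$, let $\pi_{t,i}$ be the rule's distribution at step $i$. Draw fresh uniform functions $g_{t,i}:\mathcal A\to\{\pm1\}$, and set
$$w_{t,i}=\pi_{t,i}\{a:g_{t,i}(a)\ne g_{t,i}(y_i)\}.$$
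To *push* step $i$ with sign $\sigma$, when its incoming value is $V$, is to give it the vector
$$f(a)=V+\frac\sigma M\,\mathbf 1\{g_{t,i}(a)\ne g_{t,i}(y_i)\}.$$
This changes the value by $\sigma w_{t,i}/M$. Up to an additive constant, $f=G/(2M)$, where
$$G=-\sigma\,g_{t,i}(y_i)\,g_{t,i}\in\{g_{t,i},-g_{t,i}\}.$$
Call $G$ the *signal*, and let a tie have signal 0. By baseline invariance, $\pi_{t,i}$ is a function of the earlier signals at step $i$ alone.

Draw also a fresh uniform set $P_t\subseteq[n]$ of size $16M$. Then toss a fresh coin to choose between two kinds of round.

- *Noise round, with probability $\theta$.* Choose signs $\sigma_i$ greedily so that all partial sums of $\sigma_iw_{t,i}$ lie in $[-1,1]$. Draw a fresh uniform sign $\xi$, and push every step $i$ with sign $\xi\sigma_i$.
- *Steering round, otherwise.* Start from the given incoming value $V_t$ and visit the steps in order. If $i\in P_t$ and the current value is outside $I$, push toward $I$. Give all other steps ties.

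In a steering round all vectors lie in $[0,1]^{\mathcal A}$, and the outgoing value lies in $I$ whenever
$$\sum_{i\in P_t}w_{t,i}\ge M.\tag{4}$$
The signals of a noise round do not depend on its incoming value. We will arrange below that this value lies in $I$.

***The signals hide the trace actions.*** Let $U$ be the uniform law on $\{\pm1\}^{\mathcal A}$. Put $P_0=(1-\theta)\delta_0+\theta U$ and $\beta=16M/n$. Condition on all trace actions and all earlier rounds.

In a noise round, the signal at step $i$ has law $U$, because of $\xi$. Steering adds to each nonzero signal $G$ a mass $\kappa(G)\le2\beta U(G)$, since it requires $i\in P_t$ and $g_{t,i}=\pm G$. These masses sum to at most $\beta$. The conditional law of the signal therefore has $\chi^2$-divergence from $P_0$ at most
$$\sum_G\frac{\kappa(G)^2}{\theta U(G)}+\frac{\beta^2}{1-\theta}\le\frac{3\beta^2}\theta .$$

Compare the joint law of $y_i$ and its $m$ signals with the reference law in which the signals are i.i.d. $P_0$ and independent of $y_i$. By the chain rule, convexity of KL, and $\mathrm{KL}\le\chi^2$, their KL divergence is at most $3m\beta^2/\theta\le\lambda/8$.

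Under the reference law, $\pi_{t,i}(y_i)$ has mean $2^{-\lambda}$. Let $p$ be its true mean. Data processing gives $d(p\|2^{-\lambda})\le\lambda/8$, where $d$ is the binary KL divergence. Now $d(\frac34\|\frac12)>0.13$, and for $\lambda\ge2$,
$$d(\tfrac34\|2^{-\lambda})\ge0.51\lambda-0.57>\lambda/8 .$$
Hence $p\le3/4$, and $\mathbb Ew_{t,i}=(1-p)/2\ge1/8$.

The sum in (4) thus has mean at least $2M$ and is at most $16M$. So (4) holds with probability at least $1/16$, independently of that round's coin.

***Recursion.*** Let $S$ be the set of noise rounds. Let $B'$ consist of $S$ and the rounds of $B$ where (4) fails. By Jensen's inequality,
$$\mathbb E\big[\sqrt{|S|}+\sqrt{|B'|}\big]\le\Big(\sqrt\theta+\sqrt{1-\tfrac{1-\theta}{16}}\Big)\sqrt m\le\tfrac{69}{70}\sqrt m .$$
Fix an outcome with $\sqrt{|S|}+\sqrt{|B'|}\le\frac{69}{70}\sqrt m$. Both sets are smaller than $B$. Concatenate three chains:

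1. A chain that centers $S$, given by induction. It leaves the values of all other rounds unchanged.
2. The middle chain, with the signals just fixed. A noise round enters with value in $I$, so its intermediate values lie in $[1/M,4/M]$ and its vector entries lie in $[0,5/M]\subseteq[0,1]$. Steering rounds enter with their original values, so $B\setminus B'$ is now centered.
3. A chain that centers $B'$ from the resulting profile, again given by induction.

All of $B$ is then centered. Since $\sqrt{m/\lambda}>280$, the total length is at most
$$10^6M\Big(2+\tfrac{69}{70}\sqrt{m/\lambda}\Big)+5021M\sqrt{m/\lambda}\le10^6M\sqrt{m/\lambda}.\qquad∎$$

### A.3 From Chains to a Fixed Verifier

Fix a state-wise rule and an action set with $|\mathcal A|\ge2$. Put rounds $t,t'$ in the same **class** if $\Phi_t(p;f_{<t})=\Phi_{t'}(p;f_{<t'})$ for all $p$ and all $f_1,\dots,f_T$. Rounds in one class always use the same policy, so we need chains whose vectors are constant on classes.

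Let $t_1<t_2<\cdots$ be the first rounds of the classes. Define $\Phi'_j$ by applying $\Phi_{t_j}$ to the history that repeats one vector throughout each class. Only classes $1,\dots,j-1$ occur in that history, and baseline invariance is inherited. A chain for $\Phi'$ expands, by copying vectors within classes, to a chain for $\Phi$ with the same profiles. We always apply Lemmas 6 and 7 to $\Phi'$, treating classes as rounds.

**Lemma 8 (Clock).** For every $\delta\in(0,1)$ there is a finite tree, with base distributions and critic values, that has the following property. For every $v\in[0,1]^T$ constant on classes, some 0/1 labeling of the leaves gives $\pi^t$ a success probability within $\delta$ of $v_t$, for all $t\le T$. For $v\equiv0$, all labels are 0.

For NPG with two actions, all classes are singletons and the depth is $O(T^2\log(2T/\delta)/\min\{\eta,1\}^2)$.

*Proof.* The inputs to the rule will depend only on depth, so the actions of a rollout are independent.

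For each pair of classes, choose an input $(p,f)$ and an action whose probabilities in the two classes differ. Let $\kappa>0$ be the smallest of these differences. Use each chosen input at $\lceil2\kappa^{-2}\log(2T/\delta)\rceil$ depths. Test the pair by selecting the class whose probability is closer to the action's empirical frequency.

By Hoeffding's inequality, the true class wins all its tests with probability at least $1-\delta/2$. Decode the class that wins all its tests, or an arbitrary class if there is none.

Append $\lceil\log_2(2/\delta)\rceil$ depths with uniform base distributions and ties. Their actions encode a uniform point $Z$ on a grid in $[0,1)$ of spacing at most $\delta/2$. Label a leaf 1 exactly when $Z$ is less than the value of $v$ on the decoded class.

For NPG and $t<t'$, take $p$ uniform and use ties except for $f_t=(1,0)$. This gives $\kappa=\frac12\tanh(\eta/2)\ge\min\{\eta,1\}/5$. ∎

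***Embedding.*** Take a complete chain of $n$ steps that is constant on classes. Read it in reverse as a trace ending in reward 1, and use its vectors as the critics on the trace. Below each off-trace action $a$ of a step, attach a copy of the clock labeled for $v_t=f_t(a)$.

The policies on the trace are exactly those of the chain. By backward induction through convex combinations, every true value on the trace is within $\delta$ of its value in the chain. In particular, the critics are $n\delta$-accurate.

### A.4 Proof of Theorem 1

For the upper bounds, use Theorem 2. The top-left entry uses the better of (a) with $\eta=1/\sqrt T$ and (b) with $\nu=k$. The top-right entry uses (b) with $\nu=\min\{k,2K\}$. The bottom row uses (c) with a constant baseline.

For the lower bounds, let $n_0=6\cdot10^6$ and $c_0=1/(4n_0^2)$. For positive integers $j\le k$ and $\lambda$, put
$$m(j,\lambda)=\lambda\max\{1,\lfloor j/n_0\rfloor\}^2\ge c_0j^2\lambda .$$
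Given any set of at most $m(j,\lambda)$ classes, there is a complete chain of at most $j$ steps over $\{\pm1\}^\lambda$ with outgoing value at most $1/2$ on those classes. For $j\ge n_0$, this is Lemma 6 with $M=6$. For $j<n_0$, it is Lemma 7 with targets 0, which needs no invariance.

Embed the chain with $\delta=\min\{\varepsilon/k,1/6\}$. The resulting problem has $K_x\le j\lambda$, and its gap is at least $1/3$ in every round of the chosen classes.

***Bound on each $K_x$.*** Take $j=\min\{k,\lfloor K\rfloor\}$ and $\lambda=\lfloor K/j\rfloor$. Then $j\lambda\le K$ and $m=m(j,\lambda)\ge c_0K\min\{k,K\}/4$. Partition the classes into at most $\lceil T/m\rceil$ groups of size at most $m$, and create one problem per group. Every iterate has gap at least
$$\frac1{3\lceil T/m\rceil}\ge\frac16\min\{1,m/T\}.$$
Taking $j=1$ instead works for every state-wise rule, and gives both entries of the bottom row.

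***Bound on the average.*** Take $j=\min\{k,\lceil\sqrt T\rceil\}$ and $\lambda=\lceil T/(c_0j^2)\rceil$. One problem then covers all classes. Since $j^2\le4T$, it has $K_x\le K_*:=(4+1/c_0)T/j$.

Add $\lceil K_*/K\rceil-1$ one-step problems with a deterministic base policy that follows the trace, and with all rewards and critic values equal to 1. The average KL is at most $K$, and every iterate has gap at least $\frac16\min\{1,K/K_*\}$. ∎

### A.5 Proof of Theorem 3

Let $M=\lceil6/\alpha\rceil$, $\bar n=10^6M\sqrt T$ and $\zeta=\varepsilon/(2\bar n)$. Start a complete chain with one step whose trace action has base probability $\zeta$ and whose other action always has value 0. Its outgoing value on the class of round 1 is $\zeta$.

Apply Lemma 6 with $\lambda=1$ to all other classes. This adds $n\le\bar n$ steps, so $K_x=n\log2+\log(1/\zeta)$. This proves item 1.

Embed the chain with $\delta=\varepsilon e^{-K_x}$ and one change. On the class of round 1, label the clocks of the added steps for value 0 instead of $\zeta$. Keep the critics as they were, so the policies are unchanged. The total critic error in a round is at most $n\zeta+(n+1)\delta\le\varepsilon$.

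Under $\pi^0$, the probability of succeeding off the trace is at most $\delta$. So the trace has conditional probability at least $1/(1+\varepsilon)$ given success, which proves item 2. Finally, $J(\pi^t)\le\max\{3/M,\zeta\}+\delta\le\alpha$. ∎

### A.6 Proof of Theorem 4

***The problem.*** Start a complete binary chain with one uniform step whose off-trace action always has value 0. Center all $T$ rounds using Lemma 6 with $M=12$. Add uniform steps with ties until the length is $n=\lceil12\cdot10^6\sqrt T\rceil+2$. Then $K=n\log2$, and both entries of each vector at $s_1$ lie in $[1/6,1/4]$.

Embed the chain with $\delta=(1+2\eta n)^{-T}/12$. Pad all responses to a common length $H$ with tokens that the verifier ignores and on which $\pi^0$ is deterministic. By Lemma 8, $H=\mathrm{poly}(T,\eta,1/\eta)$.

***Exact critics on the trace.*** Define $\pi^1,\dots,\pi^T$ by running NPG with critics $F_t$ that equal $Q^{\pi^t}$ on the trace and the clock values off it. On padding after a clock, set $F_t=0$.

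Let $\rho_t$ be the largest difference in log-odds between this run and the chain at $s_1,\dots,s_n$. The clocks behave as before, so the $Q$-values at these states differ from the chain's by at most $z_t=\delta+n\rho_t$. Hence $\rho_{t+1}\le\rho_t+2\eta z_t$, that is, $z_{t+1}\le(1+2\eta n)z_t$. Since $z_1=\delta$, we get $z_t\le1/12$ for all $t\le T$. Thus both values $Q^{\pi^t}(s_1,\cdot)$ lie in $[1/12,1/3]$, and $J(\pi^t)\le1/3$.

***Least squares produces this run.*** Let $F_t^\pm$ be $F_t$ with $\pm\gamma$ added to both actions at $s_1$. Both give the same update as $F_t$. Set
$$\Pi=\{\mu,\pi^1,\dots,\pi^T\},\qquad\mathcal F=\{Q^\pi:\pi\in\Pi\}\cup\{F_t^+,F_t^-:t\le T\}.$$
Suppose the algorithm has reached $\pi^t$. The value
$$Q^{\pi^t}(s_{n-1},y_{n-1})=\pi^t(y_n\mid s_n)=1/(1+e^{-\eta(t-1)})$$
is different for each $t$, and differs from the value 1 of $Q^\mu$. This pair is sampled with positive probability. So, with probability tending to one, both of the following hold.

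- The common empirical loss of $F_t$ and $Q^{\pi^t}$ is strictly below the losses of $Q^\mu$, $Q^{\pi^{t'}}$ and $F_{t'}$ for all $t'\ne t$. This follows from the law of large numbers.
- The sum $W$ of the residuals, reward minus $F_t$, over samples at $s_1$ is nonzero. This follows from the central limit theorem, since these residuals have positive variance.

Passing from $F_t$ to $F_t^\pm$ changes the total squared loss by $\mp2\gamma W+\gamma^2N_1$, where $N_1$ counts the samples at $s_1$. For fixed $N$ there are finitely many datasets. We can therefore fix $\gamma\in(0,1/12)$ so small that, for every $t$ and every dataset with the two properties, the minimizer is $F_t^+$ or $F_t^-$. A union bound over $t$ finishes the proof. ∎

### A.7 Proof of Proposition 5

Take $n=\lceil2Ke^{\eta T}\rceil$ binary steps, indexed here in trace order. Give each off-trace action base odds $e^{K/n}-1\le e^{-\eta T}$. Then $K_x=K$, and all off-trace odds stay at most 1 through $T$ updates.

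In a given round, let $\omega_h$ be these odds and put $q_h=\omega_h/(1+\omega_h)$. Let $v_h$ be the off-trace value, $V_h$ the chain's value at $s_h$, and $d_h=v_h-V_{h+1}$. NPG multiplies $\omega_h$ by $e^{\eta d_h}$. Also,
$$K_t=\sum_h\log(1+\omega_h),\qquad\sum_hq_hd_h=V_1-1,\qquad\Lambda:=\sum_hq_h\ge K_t/2 .$$
For $|u|\le\eta$, the second derivative of $u\mapsto\log(1+\omega_he^u)$ is at least $q_h/12$. Taylor's theorem gives
$$K_{t+1}\ge K_t-\eta(1-V_1)+\frac{\eta^2}{24}\sum_hq_hd_h^2.\tag{5}$$
We use two kinds of round.

***Failing round.*** Set every $v_h=0$. Then $V_1=e^{-K_t}$ and $K_{t+1}\ge K_t-\eta$.

***Drifting round.*** Let $h^*$ be the largest index with $\sum_{h\ge h^*}q_h\ge\Lambda/2$. Working backward, choose $v_h\in\{0,1\}$ with $|d_h|\ge1/2$ for $h\ge h^*$, and set $v_h=1$ for $h<h^*$. Then
$$\sum_hq_hd_h^2\ge K_t/16,\qquad1-V_1\le\prod_{h<h^*}(1-q_h)\le e^{(1-\Lambda)/2}\le2e^{-K_t/4}.$$
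If $K_t\ge K/2\ge1536$, then $e^{-K_t/4}\le\eta$, and (5) gives $K_{t+1}\ge(1+\eta^2/768)K_t$.

Make round 1 failing, rounds $2,\dots,\tau=\lceil T/2\rceil$ drifting, and all later rounds failing. Then $K_{\tau+1}\ge\frac K4e^{\eta^2T/3072}$. At least $\min\{\lfloor T/2\rfloor,K_{\tau+1}/(2\eta)\}$ of the later rounds have $K_t\ge2$, and hence $V_1\le e^{-2}$.

Embed this chain with $\delta=\varepsilon e^{-K}/n$. The critics are $\varepsilon$-accurate, and each of the rounds just counted has gap at least $1/2$. Since round 1 is failing, $\pi^0$ succeeds off the trace with probability at most $\delta$. Rejection sampling therefore returns the trace with probability at least $1-\varepsilon$. ∎
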